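\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\textup{Err}}
\newcommand{\var}{\textup{var}}
\newcommand{\ve}{\varepsilon}

\title{Consensus based optimization with memory effects\\ and common noise: sharp limits of random selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

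\begin{document}
\maketitle

\begin{abstract}
In this work we determine how much can be gained by discarding particles at random in Consensus-Based Optimization with Memory Effects (CBO-ME). We study the discrete algorithm in $\RR^d$ with exact personal bests and, as in the selection analysis of Borghi, Grassi and Pareschi, with the same noise for all particles. The initial law has a bounded, compactly supported density, and its weighted mean is not the minimizer.

Suppose that the objective is smooth and strongly convex, the initial density is bounded below near the minimizer, the inverse temperature is bounded, and the update contracts in mean square. For every deterministic sequence of population sizes $N_0\ge N_1\ge\dots$, we prove that the mean-square error has exact order $H_k^{-2/d}$, uniformly in time, where $H_k=\max_{j\le k}\min\{j+1,N_j\}$. No random selection rule, adaptive or not, saves more than a constant factor in the cost of reaching a given accuracy. The usual variance-based rule, with a fixed minimal population, raises the long-time error from order $N_0^{-2/d}$ to order $(\log N_0)^{-2/d}$. Always keeping the best particle removes this loss.

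Over polynomially many steps, an inverse polylogarithmic lower bound for the variance-based rule also holds for nonconvex objectives with a well-separated nondegenerate minimizer, polynomially growing inverse temperature and almost surely contracting updates.
\end{abstract}

\tableofcontents

\section{Introduction}

Population-based optimization methods pay one evaluation of the objective for each particle at each step. Once the particles have gathered in a small region, most of these evaluations look redundant, and it is natural to reduce the population. Whether this is a real saving depends on the accuracy that the reduced system can still reach.

Consensus-Based Optimization (CBO) \cite{pinnau,carrillo,anisotropic} moves particles towards a Gibbs-weighted average of their positions. In the variants with memory \cite{totzeck,grassi,riedl,BGP}, each particle also stores the best point it has visited. Fornasier, Huang, Pareschi and S\"unnen \cite{sphere} accelerated memoryless CBO by removing uniformly chosen particles whenever the variance of the positions decreases. Borghi, Grassi and Pareschi \cite{BGP} brought this \emph{random selection} to CBO with Memory Effects (CBO-ME) and gave it an error analysis. For bounded trajectories, a regularized memory update and noise common to all particles, they proved \cite[Theorem 4.2 and Corollary 4.1]{BGP} that
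\begin{equation}\label{eq:bgp}
\err_{\rm sel}(k)\le 2\,\err_{\rm full}(k)+C(k)\max_{j\le k}\var(\tilde{\mathbf z}^j)\,\frac{N_0-N_k}{N_k-1}.
\end{equation}
Here $\err_{\rm sel}$ and $\err_{\rm full}$ are the mean-square errors with and without selection, $N_k$ is the population size, and $\tilde{\mathbf z}^j$ collects the positions and personal bests before the $j$-th selection. The constant depends on $k$, and the last factor is large once most particles have been removed. So \eqref{eq:bgp} leaves open whether a large share of the work can be saved without losing accuracy.

In this work we answer this question for the algorithm with common noise and exact personal bests. Our sharp results concern smooth strongly convex objectives, bounded inverse temperature, mean-square contracting updates, and regular initial laws that cover the minimizer without being centered at it (Assumption \ref{as:sharp}). The error is then governed by the h-index \cite{hirsch} of the population sizes: the largest $H$ such that at least $H$ iterates had at least $H$ particles. Since this takes $H^2$ evaluations, a constant population is optimal up to a constant factor. The variance-based rule has $H$ of order $\log N_0$, so it makes $N_0$ particles only as accurate as $\log N_0$ particles that are never discarded. The lower bound is local, and a version of it holds for nonconvex objectives and growing inverse temperature (Assumption \ref{as:gen}).

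The convergence theorems for regularized memory models in \cite{BGP,riedl,huang} are proved at the mean-field level, with an inverse temperature chosen according to the accuracy; see \cite{hoffmann} for a recent discussion. For memoryless CBO with small independent noise, Gerber, Hoffmann, Kim and Vaes \cite{gerber} proved that $N$ particles follow the mean-field dynamics with mean-square error $O(1/N)$ at all times. Stagnation is a known phenomenon in particle swarm optimization \cite{bergh}, and the importance of retaining the best individual is classical for genetic algorithms \cite{rudolph}. We are not aware of earlier lower bounds, or of estimates uniform in time, for the error of CBO-ME with random selection. Our proofs use the product formula for particle differences under common noise, due to Ha, Jin and Kim \cite{ha}. The upper bound uses a Lyapunov function that combines objective value and step size, in the spirit of the drift analysis of evolution strategies \cite{akimoto}.

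Section \ref{sec:alg} describes the algorithm and the selection rules. Section \ref{sec:theory} states and discusses the results, and Section \ref{sec:concl} lists some remaining questions. All proofs are in Appendix \ref{app}.

\section{Consensus-based optimization with memory effects}\label{sec:alg}

Let $\F\in C(\RR^d,\RR)$ have a unique global minimizer $x^*$. We write $|\cdot|$ for the Euclidean norm and $\otimes$ for the componentwise product.

\subsection{Particles update rule}

The initial positions $x_i^0$, $i\in I_0=\{1,\dots,N_0\}$, are independent with law $\rho_0$, and $y_i^0=x_i^0$. Let $I_k$ be the set of active particles at step $k$, and $N_k=|I_k|$. Given deterministic inverse temperatures $\alpha_k\ge0$, the consensus point is
\[
\bar y^k=\sum_{i\in I_k}\omega_i^k y_i^k,\qquad
\omega_i^k=\frac{e^{-\alpha_k\F(y_i^k)}}{\sum_{j\in I_k}e^{-\alpha_k\F(y_j^k)}}.
\]
For $\lambda\in(0,1)$, $\sigma>0$ and $i\in I_k$, set
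\begin{equation}\label{eq:update}
\begin{aligned}
x_i^{k+1}&=x_i^k+\lambda(\bar y^k-x_i^k)+\sigma(\bar y^k-x_i^k)\otimes\theta^k,\\
y_i^{k+1}&=\begin{cases}x_i^{k+1}&\text{if }\F(x_i^{k+1})<\F(y_i^k),\\ y_i^k&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}
Each $\theta^k\sim\mathcal N(0,\mathbf I_d)$ is independent of the past and is shared by all particles. This is Algorithm 1 of \cite{BGP} under the noise assumption of \cite[Section 4.3]{BGP}, run without a stopping criterion.

\subsection{Random selection strategies}

A \emph{random selection rule} chooses $N_{k+1}\in\{1,\dots,N_k\}$ as an arbitrary measurable function of everything computed so far, including \eqref{eq:update}. The set $I_{k+1}$ is then drawn uniformly among the subsets of $I_k$ of that size.

The \emph{variance rule} of \cite{sphere,BGP} has parameters $\mu\in(0,1]$ and $1\le N_{\min}\le N_0$. It compares the empirical variances of the positions before and after the update:
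\begin{equation}\label{eq:rule}
N_{k+1}=\min\left\{N_k,\ \max\left\{N_{\min},\left\lfloor N_k\left(1-\mu+\mu\,
\frac{\var(\{x_i^{k+1}\}_{i\in I_k})}{\var(\{x_i^k\}_{i\in I_k})}\right)\right\rfloor\right\}\right\}.
\end{equation}
Here $\var$ is the mean squared distance from the arithmetic mean. If the denominator vanishes, we set $N_{k+1}=N_k$.

\subsection{Error and computational cost}

As in \eqref{eq:bgp}, the error is measured on the positions:
\[
\cE_k=\frac1{N_k}\sum_{i\in I_k}|x_i^k-x^*|^2,\qquad \err(k)=\EE\,\cE_k .
\]
The cost and the h-index at step $k$ are
\[
Q_k=\sum_{j=0}^kN_j,\qquad H_k=\max_{0\le j\le k}\min\{j+1,N_j\}.
\]
The number of evaluations of $\F$ lies between $Q_k$ and $2Q_k$. Since $N_j$ is non-increasing, $Q_k\ge H_k^2$.

\section{Theoretical analysis}\label{sec:theory}

Positive constants $c,C$ may depend on $\F,\rho_0,d,\lambda,\sigma,(\alpha_k)$ and on the constants in the assumptions. They never depend on $N_0$ or $k$. They depend on the selection rule only where this is stated.

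\subsection{Sharp error estimates}

\begin{assumption}[General setting]\label{as:gen}\leavevmode
\begin{enumerate}[label=\textup{A\arabic*},leftmargin=35pt]
\item\label{A1} On a closed ball of radius $\bar R>0$ about $x^*$, the function $\F$ is $\kappa$-strongly convex with $\Lambda$-Lipschitz gradient, and $\inf_{|x-x^*|\ge\bar R}\F(x)>\F(x^*)$.
\item\label{A2} The law $\rho_0$ has a bounded density and compact support, and $\int(x-x^*)e^{-\alpha_0\F(x)}\,d\rho_0(x)\neq0$.
\item\label{A3} Let $\mathsf a\sim\mathcal N(1-\lambda,\sigma^2)$. There are $s\in(0,1]$, $q\ge1/(sd)$ and $\bar\alpha<\infty$ such that $\EE|\mathsf a|^s<1$ and $\alpha_k\le\bar\alpha(k+1)^{2q}$ for all $k$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Sharp setting]\label{as:sharp}
Condition \ref{A2} holds, and:
\begin{enumerate}[label=\textup{A\arabic*},leftmargin=35pt,start=4]
\item The function $\F$ is $\kappa$-strongly convex with $\Lambda$-Lipschitz gradient on $\RR^d$.
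\item\label{A5} The density of $\rho_0$ is bounded away from zero near $x^*$.
\item\label{A6} We have $(1-\lambda)^2+\sigma^2<1$ and $\sup_k\alpha_k<\infty$.
\end{enumerate}
\end{assumption}

Assumption \ref{as:sharp} implies Assumption \ref{as:gen} with $s=1$ and $q=1/d$. An admissible example is $\F(x)=|x|^2$ with $\rho_0$ uniform on $[-1,2]^d$. The inequality in \ref{A6} is the discrete form of the condition $2\lambda>\sigma^2$ of \cite{BGP}.

The Rastrigin function satisfies \ref{A1}. An exponent $s$ as in \ref{A3} exists exactly when $\EE\log|\mathsf a|<0$. The benchmark parameters $\lambda=0.01$, $\sigma=0.8$ of \cite{BGP} give $\EE|\mathsf a|^{1/2}\approx0.97$, and the growth $\alpha_k=O(k\log k)$ used there is allowed with $q=\max\{1,2/d\}$. The last part of \ref{A2} excludes the case where the initial consensus point already tends to $x^*$ as $N_0\to\infty$, as it does when $\F$ and $\rho_0$ are both symmetric about $x^*$.

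\begin{theorem}[Lower bound]\label{t:lower}
Under Assumption \ref{as:gen} there is $c_0>0$ such that, for every $N_0$, every random selection rule and every integer $h\ge1$,
\[
\PP\Big(\min_{i\in I_k}|x_i^k-x^*|\ge c_0h^{-q}\ \text{ for all }1\le k\le e^h\text{ with }H_k\le h\Big)\ge c_0 .
\]
Under Assumption \ref{as:sharp}, this holds with $q=1/d$ and without the restriction $k\le e^h$.
\end{theorem}

\begin{theorem}[Matching upper bound]\label{t:upper}
Under Assumption \ref{as:sharp}, every random selection rule satisfies
\[
\EE\big[\cE_k\one_{\{H_k\ge h\}}\big]\le Ch^{-2/d}\qquad\text{for all integers }k,h\ge1.
\]
Consequently, if the sizes $N_k$ are deterministic, then
\begin{equation}\label{eq:law}
cH_k^{-2/d}\le\err(k)\le CH_k^{-2/d}\qquad\text{for all }k\ge1.
\end{equation}
\end{theorem}

Informally, the mechanism is the following. The positions merge exponentially fast, but the memories do not. When the swarm is at distance $R$ from $x^*$, a fraction of order $R^d$ of the particles still remembers a better initial position. These particles pull the swarm at a speed of order $R^{d+1}$. Halving $R$ therefore takes about $R^{-d}$ steps, and during these steps about $R^{-d}$ particles must stay active for one useful memory to survive.

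Without selection, \eqref{eq:law} shows that $\err_{\rm full}(k)$ has order $\min\{k,N_0\}^{-2/d}$. Since $H_k\ge\min\{k+1,N_k\}$, we also obtain, under Assumption \ref{as:sharp} and for deterministic sizes, a time-uniform counterpart of \eqref{eq:bgp}:
\[
\err_{\rm sel}(k)\le C\big(\err_{\rm full}(k)+N_k^{-2/d}\big).
\]
The exponent $2/d$ cannot be increased: take $N_j=n$ for $j\ge1$ and let $N_0,k\to\infty$.

\subsection{Random selection analysis}

The first consequence is that a constant population is optimal up to a constant factor.

\begin{corollary}[Optimal use of a budget]\label{c:budget}
Let Assumption \ref{as:sharp} hold and $Q\ge4$. For every $N_0$, every random selection rule and every random time $T\ge1$ with $\EE Q_T\le Q$,
\[
\EE\,\cE_T\ge cQ^{-1/d}.
\]
The algorithm without selection, with $N_0=\lfloor\sqrt Q\rfloor$ and $T=N_0-1$, has $Q_T\le Q$ and $\EE\,\cE_T\le CQ^{-1/d}$.
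\end{corollary}

The variance rule is far from this optimum. It monitors the positions, so it removes the particles long before their memories have been used.

\begin{theorem}[Error of the variance rule]\label{t:variance}
Consider the rule \eqref{eq:rule}. The following constants may depend on $\mu$, but not on $N_{\min}$. Under Assumption \ref{as:sharp}, for all $k\ge1$,
\[
c\min\{k,N_{\min}+\log N_0\}^{-2/d}\le\err(k)\le C\min\{k,N_{\min}+\log N_0\}^{-2/d}.
\]
Under Assumption \ref{as:gen} alone, $\err(k)\ge c\,(N_{\min}+\log N_0+\log k)^{-2q}$ for all $k\ge1$.
\end{theorem}

Thus, in the sharp setting with $\mu$ and $N_{\min}$ fixed, the estimate $\err_{\rm sel}(k)\le C(\err_{\rm full}(k)+N_0^{-b})$ fails for every $b>0$, already at $k=N_0$. Retaining one well-chosen particle removes this loss.

\begin{proposition}[Keeping the best particle]\label{p:elite}
Let Assumption \ref{as:sharp} hold and compute $N_{k+1}$ by \eqref{eq:rule}. Form $I_{k+1}$ by keeping one particle that minimizes $\F(y_i^{k+1})$ over $I_k$ and drawing the others uniformly. Then, with $C$ depending also on $\mu$ and $N_{\min}$,
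\[
\err(k)\le CN_0^{-2/d}\quad\text{and}\quad \EE Q_k\le C(N_0+k)\qquad\text{for all }k\ge C\log(N_0+1).
\]
\end{proposition}

Table \ref{tab} compares the strategies.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Strategy & Long-time error & Expected cost of $\err\le\ve^2$\\
\midrule
No selection & $\Theta(N_0^{-2/d})$ & $\Theta(\ve^{-2d})$\\
Optimal random selection & $\Theta(N_0^{-2/d})$ & $\Theta(\ve^{-2d})$\\
Variance rule & $\Theta((\log N_0)^{-2/d})$ & $\exp(\Theta(\ve^{-d}))$\\
Variance rule, best particle kept & $O(N_0^{-2/d})$ & $O(\ve^{-d})$\\
\bottomrule
\end{tabular}
\caption{Error and cost for \eqref{eq:update} under Assumption \ref{as:sharp}, with $\mu$ and $N_{\min}$ fixed. The cost is optimized over $N_0$ and $k$.}\label{tab}
\end{table}

\begin{remark}
These results do not contradict \eqref{eq:bgp}, which concerns regularized memory and has a time-dependent constant. They also do not describe the experiments of \cite{BGP}, whose algorithm draws independent noise for each particle. The probability $c_0$ in Theorem \ref{t:lower} is uniform, which suffices for the mean-square error, but we do not claim that it is close to one.
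\end{remark}

\section{Conclusions}\label{sec:concl}

Uniform selection preserves empirical averages in expectation, but CBO-ME with common noise depends on rare memories, which a small sample loses. Under Assumption \ref{as:sharp}, the h-index of the population sizes measures this loss up to constants. Random selection then cannot improve the order of the cost, and the variance rule makes it exponentially larger. Keeping the best particle lowers the cost from order $\ve^{-2d}$ to at most order $\ve^{-d}$. In this setting, selection should therefore use objective values, in contrast with the choice made in \cite[Remark 2.1]{BGP}. We leave open whether \eqref{eq:law} holds for small independent noise, and whether the lower bound holds with probability close to one.

\appendix
\section{Proofs}\label{app}

\subsection{Notation and auxiliary lemmas}

We normalize $x^*=0$ and $\F(0)=0$. Unnumbered constants may change from line to line. Let $\G_k$ be generated by the initial positions, $\theta^0,\dots,\theta^{k-1}$ and $I_0,\dots,I_k$. The vector $a^k$ with components $a^k_\ell=1-\lambda-\sigma\theta_\ell^k$ is independent of $\G_k$. Define a reference trajectory and its gap from the consensus point by
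\[
z^0=\bar y^0,\qquad g^k=z^k-\bar y^k,\qquad z^{k+1}=\bar y^k+a^k\otimes g^k .
\]
In particular $z^1=\bar y^0$. As in \cite{ha}, common noise gives $x_i^{k+1}-z^{k+1}=a^k\otimes(x_i^k-z^k)$ for $i\in I_k$. Let $\delta_0$ be the diameter of the support of $\rho_0$. Every computed position then satisfies
\begin{equation}\label{eq:delta}
|x_i^k-z^k|\le\delta_k:=\delta_0\|a^{k-1}\otimes\dots\otimes a^0\|_\infty,\qquad
\EE\delta_k^p\le d\,\delta_0^p(\EE|\mathsf a|^p)^k\quad(p>0).
\end{equation}
If all active personal bests lie in a convex set where $\F$ is $\kappa$-strongly convex, then
\begin{equation}\label{eq:jensen}
\F(\bar y^k)+\frac\kappa2\sum_{i\in I_k}\omega_i^k|y_i^k-\bar y^k|^2\le\sum_{i\in I_k}\omega_i^k\F(y_i^k).
\end{equation}
We will also use that, for quantities known before a uniform selection, the conditional mean of their average over $I_{k+1}$ is their average over $I_k$.

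The first lemma shows that $z^k$ is unlikely to jump deep into a cube, whatever the consensus point does.

\begin{lemma}[First entrance]\label{l:entrance}
Let $0<r\le R'/2$ and $\tau'=\inf\{k\ge1:\|z^k\|_\infty\le R'\}$. Then
\[
\PP\big(2\le\tau'<\infty,\ \|z^{\tau'}\|_\infty\le r\ \big|\ \G_1\big)\le Cr/R'.
\]
\end{lemma}

\begin{proof}
The density $\varphi$ of $\mathcal N(\lambda,\sigma^2)$ is unimodal. Hence, for $t\in[0,1]$ and $b\in\RR$,
\[
\varphi(tb)\ge\min\{\varphi(0),\varphi(b)\}\ge e^{-\lambda^2/(2\sigma^2)}\varphi(b).
\]
Condition on $\G_k$, where $1\le k<\tau'$. Some coordinate has $|z_\ell^k|>R'$, say $z^k_\ell>R'$. If $g_\ell^k\ne0$, then $z_\ell^{k+1}$ has density $x\mapsto\varphi((z_\ell^k-x)/g_\ell^k)/|g_\ell^k|$. By the inequality above, its value at any point of $[-r,r]$ is at most $C$ times its value at any point of $[R'/2,R']$. The coordinates are conditionally independent, so
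\[
\PP(\|z^{k+1}\|_\infty\le r\mid\G_k)\le \frac{Cr}{R'}\,\PP(\tau'=k+1\mid\G_k)\qquad\text{on }\{\tau'>k\}.
\]
If $g_\ell^k=0$, the left side vanishes. Take conditional expectations given $\G_1$ and sum over $k$.
\end{proof}

The personal best update is discontinuous, so nearby particles may make different decisions. The second lemma controls this event.

\begin{lemma}[Near ties]\label{l:tie}
Let $\zeta>0$, and suppose that $S=\{\F\le L+\zeta\}$ is compact and convex and that $\F$ is $\kappa$-strongly convex on $S$. Let $m,g\in\RR^d$ with $\Delta:=L-\F(m)\ge0$, and let $a$ have the law of $a^0$. Then
\[
(\Delta+|g|^2)^{1/2}\ \EE\Big[(1+|a|^2)\one_{\{|\F(m+a\otimes g)-L|\le\zeta\}}\Big]\le C\zeta^{1/2}.
\]
\end{lemma}

\begin{proof}
Denote the expectation by $J$ and the set of values of $a$ in the indicator by $A$.

Suppose $g\neq0$. Choose $\ell$ with $|g_\ell|\ge|g|/\sqrt d$ and fix the other coordinates of $a$. On the interval where $m+a\otimes g\in S$, the objective is $\kappa g_\ell^2$-strongly convex in $a_\ell$. Two points of $A$ on the same side of its minimizer are therefore at distance at most $2(\zeta/\kappa)^{1/2}/|g_\ell|$. The density of $a_\ell$ multiplied by $1+a_\ell^2$ is bounded, so $|g|J\le C\zeta^{1/2}$.

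It remains to prove $\Delta^{1/2}J\le C\zeta^{1/2}$, which is clear if $\Delta<2\zeta$. Let $\Delta\ge2\zeta$ and $|u|=1$. By convexity, $(\F(m+tu\otimes g)-\F(m))/t$ is non-decreasing in $t>0$ while the point stays in $S$. If $t_1u,t_2u\in A$ and $0<t_1<t_2$, it follows that
\[
\frac{t_2}{t_1}\le\frac{\Delta+\zeta}{\Delta-\zeta}\le1+\frac{4\zeta}{\Delta}.
\]
Thus $\int_0^\infty\one_A(tu)\,dt/t\le4\zeta/\Delta$. The density of $a$ multiplied by $(1+|a|^2)|a|^d$ is bounded, so polar coordinates give $J\le C\zeta/\Delta\le C(\zeta/\Delta)^{1/2}$.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{t:upper}}

Assumption \ref{as:sharp} is in force in this subsection and the next. Let $\bar L$ be the maximum of $\F$ on the support of $\rho_0$. All personal bests and consensus points lie in the compact convex set $\{\F\le\bar L\}$, and $c/N_k\le\omega_i^k\le C/N_k$. Put
\begin{gather*}
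L_k=\max_{i\in I_k}\F(y_i^k),\qquad \underline L_k=\min_{i\in I_k}\F(y_i^k),\qquad W_k=L_k-\underline L_k,\\
V_k=\var(\{y_i^k\}_{i\in I_k}),\qquad \Delta_k=L_k-\F(\bar y^k),\qquad e_k=\delta_k+\delta_k^2 .
\end{gather*}
The sequence $L_k$ is non-increasing, and $\EE e_k\le Ce^{-ck}$ by \eqref{eq:delta}. By the bounds on the weights, the weighted and the unweighted average of $|y_i^k-\bar y^k|^2$ are both comparable to $V_k$. Inequality \eqref{eq:jensen}, and its reverse with $\Lambda$ in place of $\kappa$, give
\begin{equation}\label{eq:compare}
cV_k\le\Delta_k\le W_k+CV_k,\qquad
\Delta_k\ge\frac1{N_k}\sum_{i\in I_k}\big(L_k-\F(y_i^k)\big)\ge\frac{W_k}{N_k}.
\end{equation}
The second chain also uses that better particles have larger weights. Finally,
\begin{equation}\label{eq:errL}
\cE_k\le3(|\bar y^k|^2+|g^k|^2+\delta_k^2)\le C(L_k+|g^k|^2+e_k).
\end{equation}

\begin{lemma}[One step]\label{l:step}
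There is $\vartheta<1$ such that
\begin{equation}\label{eq:gap}
\EE[|g^{k+1}|^2\mid\G_k]\le\vartheta|g^k|^2+CV_k+Ce_k .
\end{equation}
For every $\Gamma\ge1$ there is an event $D_k$ with $\PP(D_k\mid\G_k)\ge p_\Gamma\one_{\{|g^k|^2\le\Gamma\Delta_k\}}$, where $p_\Gamma=c\Gamma^{-d/2}$, on which
\begin{equation}\label{eq:descent}
\max_{i\in I_k}\F(x_i^{k+1})\le L_k-\Delta_k/2+C_1e_k .
\end{equation}
The constants $c$ and $C_1$ do not depend on $\Gamma$.
\end{lemma}

\begin{proof}
Each $y_i^{k+1}$ is either $x_i^{k+1}$ or $y_i^k$. Therefore
\[
|g^{k+1}|\le\sum_{i\in I_{k+1}}\omega_i^{k+1}|z^{k+1}-y_i^{k+1}|
\le|a^k\otimes g^k|+\sum_{i\in I_{k+1}}\omega_i^{k+1}|y_i^k-\bar y^k|+\delta_{k+1}.
\]
The first term has conditional second moment $((1-\lambda)^2+\sigma^2)|g^k|^2$. By the weight bounds and uniform selection, that of the second is at most $CV_k$. That of the third is at most $C\delta_k^2$. Young's inequality proves \eqref{eq:gap}.

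Let $D_k$ be the event that $|g^k|^2\le\Gamma\Delta_k$ and, for every $\ell$,
\[
|a_\ell^k|\le\min\{1,(\Lambda\Gamma)^{-1/2}\},\qquad a_\ell^k\,g_\ell^k\,\partial_\ell\F(\bar y^k)\le0 .
\]
Its probability is as claimed, because the density of $\mathsf a$ is bounded below on $[-1,1]$. On $D_k$ we have $\delta_{k+1}\le\delta_k$ and
\[
\F(z^{k+1})\le\F(\bar y^k)+\tfrac\Lambda2|a^k\otimes g^k|^2\le L_k-\Delta_k/2.
\]
Since $\nabla\F$ is Lipschitz and bounded on $\{\F\le\bar L\}$, \eqref{eq:descent} follows from \eqref{eq:delta}.
\end{proof}

\begin{proof}[Proof of the upper bound]
\textbf{Step 1: a Lyapunov function.} By \eqref{eq:compare}, the term $CV_k$ in \eqref{eq:gap} is at most $C_2\Delta_k$ for some $C_2\ge1$. Fix $\Gamma=2C_2/(1-\vartheta)$ and set
\[
\Phi_k=L_k+\frac{p_\Gamma}{4C_2}|g^k|^2 .
\]
If $|g^k|^2\le\Gamma\Delta_k$, then \eqref{eq:descent} gives $\EE[L_{k+1}\mid\G_k]\le L_k-p_\Gamma\Delta_k/2+C_1e_k$. Otherwise $C_2\Delta_k\le(1-\vartheta)|g^k|^2/2$, and we use $L_{k+1}\le L_k$. In both cases,
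\begin{equation}\label{eq:lyap}
\EE[\Phi_{k+1}\mid\G_k]\le\Phi_k-c(\Delta_k+|g^k|^2)+Ce_k .
\end{equation}
In particular $\sup_k\EE\Phi_k\le C$.

\textbf{Step 2: useful memories survive.} We may assume $h\le N_0$. Realize the selection by drawing an independent uniform ordering of $I_0$ and always keeping its first $N_k$ elements. This gives the correct law, since the order induced on $I_k$ is uniform given the past. Listed in this order, the initial positions are still independent with law $\rho_0$.

Consider the levels $t_j=2^jh^{-2/d}$, $j\ge0$. By \ref{A5}, $m_j:=\rho_0(\F\le t_j/2)\ge ct_j^{d/2}$ whenever $t_j\le\bar L$. For such $j$, let $S_n$ count the points of $\{\F\le t_j/2\}$ among the first $n$ initial positions. Call $j$ bad if $S_n<nm_j/2$ for some $h\le n\le N_0$. The process $2^{-S_n}e^{nm_j/2}$ is a supermartingale starting at one, so the maximal inequality gives
\[
\PP(j\text{ is bad})\le e^{-hm_j/8}\le\exp(-c\,2^{jd/2}).
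\]
Let $t_*=2\max(\{t_0\}\cup\{t_j:j\text{ is bad}\})$ and $\beta=1+d/2$. Summing over $j$ gives $\EE t_*^\beta\le Ch^{-1-2/d}$.

Suppose $N_k\ge h$ and $L_k\ge t_*$. The index $j$ with $t_j\le L_k<2t_j$ is not bad. Thus a fraction at least $cL_k^{d/2}$ of the active particles has $\F(y_i^k)\le\F(x_i^0)\le L_k/2$. By \eqref{eq:compare},
\begin{equation}\label{eq:pull}
\Delta_k\ge c(L_k^\beta-t_*^\beta)\qquad\text{on }\{N_k\ge h\},
\end{equation}
the case $L_k<t_*$ being trivial.

\textbf{Step 3: the recursion.} Let $\phi_k=\EE[\Phi_k\one_{\{N_k\ge h\}}]$. These indicators are non-increasing in $k$. Combining \eqref{eq:lyap}, \eqref{eq:pull}, Jensen's inequality and $\sup_k\EE|g^k|^2\le C$, we obtain
\[
\phi_{k+1}\le\phi_k-c\phi_k^\beta+C(k+1)^{-1-2/d}\qquad(k<h).
\]
We claim that $\phi_k\le A(k+1)^{-2/d}$ for $k<h$, if $A$ is a large constant. Assume this at step $k$. If $\phi_k\le(A/8)(k+1)^{-2/d}$, the claim at $k+1$ follows from $A\ge8C$. Otherwise it follows from $c(A/8)^\beta-C\ge2A/d$.

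The event $\{H_k\ge h\}$ is empty for $k<h-1$ and equals $\{N_{h-1}\ge h\}$ for $k\ge h-1$. In the second case, \eqref{eq:errL} and \eqref{eq:lyap} yield
\[
\EE[\cE_k\one_{\{H_k\ge h\}}]\le C\phi_{h-1}+C\sum_{j\ge h-1}\EE e_j\le Ch^{-2/d}.\qedhere
\]
\end{proof}

\subsection{Long-time behavior of a small population}

Choose $\bar p>2$ with $\EE|\mathsf a|^{\bar p}<1$. Since $\bar y^k$ is bounded, Minkowski's inequality gives $\|z_\ell^{k+1}\|_{L^{\bar p}}\le\|\mathsf a\|_{L^{\bar p}}\|z_\ell^k\|_{L^{\bar p}}+C$. With $\nu=1-2/\bar p$, estimate \eqref{eq:delta} and H\"older's inequality imply
\begin{equation}\label{eq:holder}
\EE|g^k|^2\le C,\qquad \EE[\cE_k\one_A]\le C\,\PP(A)^\nu\quad\text{for every event }A .
\end{equation}
These bounds do not require the selection to be uniform.

\begin{proposition}\label{p:tail}
Let $k_0\ge0$, $h\ge1$, $\chi=\one_{\{N_{k_0}\le h\}}$ and $\beta=1+d/2$. Under Assumption \ref{as:sharp},
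\[
\EE\big[\chi(W_k+|g^k|^2)\big]\le Ch^\beta\exp\big(-c(k-k_0)/h^\beta\big)\qquad(k\ge k_0).
\]
The selection needs to be uniform only after step $k_0$ and on $\{\chi=1\}$.
\end{proposition}

\begin{proof}
Let $u_k,v_k,w_k$ be the expectations of $\chi|g^k|^2$, $\chi V_k$, $\chi W_k$. They are bounded by \eqref{eq:holder}. Write $o_k$ for any term bounded by $Ce^{-ck}$ uniformly in $h$ and $\Gamma$. By \eqref{eq:gap},
\begin{equation}\label{eq:u}
u_{k+1}\le\vartheta u_k+Cv_k+o_k .
\end{equation}
If some particle updates its personal best at step $k+1$, its new position lies in $\{\F\le\bar L\}$. The values of $\F$ at $z^{k+1}$ and at all $x_i^{k+1}$, $i\in I_k$, then differ by at most $Ce_{k+1}$.

\textbf{Step 1: spread of the values.} If $\underline L_{k+1}$ is attained by a particle that has just updated, then $W_{k+1}\le Ce_{k+1}$. Otherwise $\underline L_{k+1}\ge\underline L_k$. Hence
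\[
W_{k+1}\le(L_{k+1}-\underline L_k)_++Ce_{k+1}.
\]
The positive part is always at most $W_k$. On $D_k\cap\{\chi=1\}$ it is at most $(1-\frac1{2h})W_k+C_1e_k$, by \eqref{eq:compare} and \eqref{eq:descent}. If $\chi=1$ and $|g^k|^2>\Gamma\Delta_k$, then $W_k\le h|g^k|^2/\Gamma$. So, for every $\Gamma\ge1$,
\begin{equation}\label{eq:w}
w_{k+1}\le\Big(1-\frac{p_\Gamma}{2h}\Big)w_k+\frac{p_\Gamma}{2\Gamma}u_k+o_k .
\end{equation}

\textbf{Step 2: spread of the personal bests.} Uniform selection does not increase the expected variance, so it suffices to bound $\tilde V=\var(\{y_i^{k+1}\}_{i\in I_k})$. If no particle updates, $\tilde V=V_k$. If all update, $\tilde V\le\delta_{k+1}^2$. If only some update, then
\[
|\F(z^{k+1})-L_k|\le W_k+Ce_{k+1},\qquad
\tilde V\le V_k+C(1+|a^k|^2)(\Delta_k+|g^k|^2)+C\delta_{k+1}^2 .
\]
The second bound follows by measuring distances from the arithmetic mean of the $y_i^k$.

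Set $\bar e_k=(\EE e_{k+1})^{1/2}$. Since $\tilde V$ is bounded, the event $\{e_{k+1}>\bar e_k\}$ contributes $o_k$. On its complement we apply Lemma \ref{l:tie} with $L=L_k$ and $\zeta=W_k+C\bar e_k$. By Cauchy--Schwarz and \eqref{eq:compare}, partial updates increase $v_k$ by at most $C\sqrt{(u_k+v_k+w_k)w_k}+o_k$.

If $|g^k|^2\le\Gamma\Delta_k$ and $\Delta_k>2W_k+2C_1e_k$, then all particles update on $D_k$. If one of these two inequalities fails, then $V_k\le C(|g^k|^2/\Gamma+W_k+e_k)$. Altogether, for every $\Gamma\ge1$,
\begin{equation}\label{eq:v}
v_{k+1}\le(1-p_\Gamma)v_k+\frac{Cp_\Gamma}{\Gamma}u_k+Cw_k+C\sqrt{(u_k+v_k)w_k}+o_k .
\end{equation}

\textbf{Step 3: contraction.} Take the same $C\ge1$ in \eqref{eq:u} and \eqref{eq:v}. Use \eqref{eq:v} with $\Gamma=4C^2/(1-\vartheta)$ and set $r_k=u_k+2Cv_k/p_\Gamma$. Young's inequality gives constants $c_1\in(0,1)$ and $C_3\ge1$ with
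\[
r_{k+1}\le(1-c_1)r_k+C_3w_k+o_k .
\]
Now use \eqref{eq:w} with $\Gamma'=4C_3h/c_1$, and set $U_k=w_k+p_{\Gamma'}r_k/(4C_3h)$. Then
\[
U_{k+1}\le\Big(1-\frac{p_{\Gamma'}}{4h}\Big)w_k+\Big(1-\frac{c_1}2\Big)\frac{p_{\Gamma'}r_k}{4C_3h}+o_k\le(1-ch^{-\beta})U_k+o_k .
\]
The claim follows because $U_{k_0}\le C$ and $w_k+u_k\le Ch^\beta U_k$.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

We now use only Assumption \ref{as:gen}. There are $r_*,p_*>0$ such that $\PP(|\bar y^0|\ge r_*)\ge p_*$ for every $N_0$. For large $N_0$, this follows from \ref{A2} and the law of large numbers. For each of the finitely many other values, with positive probability all particles start in a fixed ball away from the origin.

Choose $\gamma>0$ with $e^{\gamma s}\EE|\mathsf a|^s<1$. By Markov's inequality and a union bound, there is $C_4$ such that, with probability at least $7/8$, $\|a^{k-1}\otimes\dots\otimes a^1\|_\infty\le C_4e^{-\gamma k}$ for all $k\ge1$. For $\eta\in(0,1]$ define
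\[
\Omega_\eta=\{|\bar y^0|\ge r_*,\ \delta_1\le\eta/C_4\}\in\G_1,\qquad \PP_\eta=\PP(\,\cdot\mid\Omega_\eta).
\]
The two conditions defining $\Omega_\eta$ are independent, so $\PP(\Omega_\eta)\ge c\eta^d$. Moreover,
\begin{equation}\label{eq:collapse}
\PP_\eta\big(\delta_k\le\eta e^{-\gamma k}\text{ for all }k\ge1\big)\ge7/8 .
\end{equation}

The main step shows that a concentrated swarm is slow at a single spatial scale. Put $C_*=2/\sqrt\kappa$.

\begin{proposition}[One scale]\label{p:scale}
There are $\bar\ve\in(0,1)$ and $C_5$, independent of $\eta$, with the following property. For $\ve\in(0,\bar\ve]$ and integers $h,K\ge1$, let
\[
R=R(\ve,h)=(\ve^3/h)^q,\qquad \zeta=(\ve R/K)^{8/s},
\]
and let $\mathcal S$ be the event that, for each $k\ge1$, either $\delta_k\le\zeta$ or $|z^k|-\delta_k\ge C_*R$. Then
\[
\PP_\eta\Big(\mathcal S\cap\big\{|z^k|<\ve R\text{ for some }1\le k\le K\text{ with }H_k\le h\big\}\Big)\le C_5\ve .
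\]
\end{proposition}

\begin{proof}
Since $qsd\ge1$ and $s\le1$, for small $\bar\ve$ we have
\begin{equation}\label{eq:small}
R^d\le R^{sd}\le\ve^3/h,\qquad K\zeta\le R^2/4,\qquad K\zeta^{1/4}\le\ve,\qquad K^{1+s}\zeta^{s/4}\le(\ve R)^2 .
\end{equation}
Decreasing $\bar\ve$, we may also assume that $\{\F\le2R^2\}$ is a compact convex subset of the ball in \ref{A1} and contains no point of norm at least $r_*$. This set lies in $\{|x|\le C_*R\}$, and $\F(x)\ge2R^2$ for $|x|\ge C_*R$. The truncation $\hat\F=\min\{\F,2R^2\}$ has Lipschitz constant at most $\Lambda C_*R\le1$. Thus, on $\mathcal S$ and for $k\ge1$,
\begin{equation}\label{eq:close}
|\hat\F(x_i^k)-\hat\F(z^k)|\le\zeta\quad(i\in I_k),\qquad\text{and}\qquad \F(z^k)<2R^2\ \Rightarrow\ \delta_k\le\zeta .
\end{equation}

\textbf{Step 1: resets, misses and ties.} Let $f_0=R^2$ and $f_k=\min\{f_{k-1},\F(z^k)\}$. Call step $k\ge1$ a \emph{reset} if $\F(z^k)<f_{k-1}-2\zeta$, a \emph{miss} if $\F(z^k)>f_{k-1}+2\zeta$, and a \emph{tie} otherwise. Let $\tau$ be the first reset, possibly infinite. Since $|z^1|\ge r_*$, we have $\tau\ge2$. For $k\ge\tau$, let $t(k)$ be the last reset not later than $k$.

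Let $\hat y_i^k$ be the earliest best point among $x_i^1,\dots,x_i^k$. Then $y_i^k$ is either $x_i^0$ or $\hat y_i^k$. In the first case we call the particle \emph{frozen}. On $\mathcal S$, \eqref{eq:close} gives $\F(\hat y_i^k)\ge f_k-\zeta$ for all $k\ge1$, and
\begin{equation}\label{eq:level}
\F(y_i^k)\le\F(\hat y_i^k)\le f_k+\zeta<2R^2\qquad(k\ge\tau,\ i\in I_k).
\end{equation}
It follows that $\hat y_i^k=x_i^k$ for all active particles at a reset, and that no $\hat y_i^k$ changes at a miss after $\tau$.

In each of the next four steps we remove an event of $\PP_\eta$-probability at most $C\ve$. The pathwise statements hold on what remains of $\mathcal S$. Call $k$ \emph{relevant} if $\tau\le k\le K$ and $H_k\le h$. The relevant steps form an interval, because $H_k$ is non-decreasing.

\textbf{Step 2: the first reset is not too deep.} For $1\le k<\tau$ with $k\le K$, we have $\F(z^k)\ge f_k\ge R^2-2K\zeta\ge R^2/2$. Hence $\|z^k\|_\infty>R':=R/(2\sqrt{d\Lambda})$. We may assume $2\ve R\le R'/2$. If $\tau\le K$ and $|z^\tau|<2\ve R$, then $\tau$ is the entrance time $\tau'$ of Lemma \ref{l:entrance}. This event has probability at most $C\ve$, and we remove it.

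\textbf{Step 3: frozen particles have little weight.} Let $P_k$ be the fraction of $i\in I_k$ with $\F(x_i^0)\le2R^2$. Under $\PP_\eta$, the sequence $(P_k)_{k\ge1}$ is a nonnegative martingale. Its mean equals that of $P_0$. Since $a^0$ is independent of the initial positions, this mean is at most $\rho_0(\F\le2R^2)/p_*\le CR^d$. By the maximal inequality we may remove the event $\{\sup_kP_k>R^d/\ve\}$.

Let $k$ be relevant. By \eqref{eq:level}, every frozen particle is counted in $P_k$. If $k\ge h$, then $H_k\le h$ forces $N_k\le h$. Hence $N_kP_k\le\ve^2<1$, and no particle is frozen. If $k<h$, then $\alpha_kR^2\le\bar\alpha$, so $\omega_i^k\le e^{2\bar\alpha}/N_k$. The total weight of the frozen particles is therefore at most
\begin{equation}\label{eq:frozen}
e^{2\bar\alpha}R^d\ve^{-1}\one_{\{k<h\}}\le1/2 .
\end{equation}

\textbf{Step 4: the other memories stay together.} On $\{\F(\bar y^k)\le f_k+\zeta\}$ define $\Sigma_k=f_k+\zeta-\F(\bar y^k)+|g^k|^2$. On this event, Markov's inequality and Lemma \ref{l:tie}, with $L=f_k+\zeta$ and tolerance $3\zeta$, give
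\[
\PP_\eta\big(k+1\text{ is a tie},\ (1+|a^k|^2)\Sigma_k>\zeta^{1/2}\mid\G_k\big)\le\zeta^{-1/4}\cdot C\zeta^{1/2}.
\]
We remove these events for $1\le k<K$. Their total probability is at most $CK\zeta^{1/4}\le C\ve$.

Suppose that $k<K$ is relevant and $k+1$ is a tie. By \eqref{eq:jensen} and \eqref{eq:level}, $\Sigma_k$ is defined and
\[
\sum_{i\in I_k}\omega_i^k|y_i^k-\bar y^k|^2\le\frac{2\zeta^{1/2}}\kappa,\qquad |z^{k+1}-\bar y^k|\le\zeta^{1/4}.
\]
By \eqref{eq:frozen}, some particle $j$ that is not frozen has $|\hat y_j^k-\bar y^k|\le C\zeta^{1/4}$. Also $\delta_{k+1}\le\zeta$ by \eqref{eq:close}. So every new position lies within $C\zeta^{1/4}$ of $\hat y_j^k$.

At a reset, all $\hat y_i^k$ lie within $\zeta$ of $z^k$, and at a miss they do not move. By induction, $|\hat y_i^k-z^{t(k)}|\le CK\zeta^{1/4}$ at every relevant step. The frozen personal bests lie within $2C_*R$ of $z^{t(k)}$. Using \eqref{eq:frozen} again, we get
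\begin{equation}\label{eq:bk}
|\bar y^k-z^{t(k)}|\le b_k:=C\big(K\zeta^{1/4}+R^{d+1}\ve^{-1}\one_{\{k<h\}}\big)\qquad\text{for relevant }k .
\end{equation}

\textbf{Step 5: total displacement.} Define $Z_\ell^1=0$ and $Z_\ell^{k+1}=|a_\ell^k|Z_\ell^k+|1-a_\ell^k|b_k$. We have
\[
(z^{k+1}-z^{t(k)})_\ell=a_\ell^k(z^k-z^{t(k)})_\ell+(1-a_\ell^k)(\bar y^k-z^{t(k)})_\ell ,
\]
and $z^k-z^{t(k)}$ is either $0$ or $z^k-z^{t(k-1)}$. By \eqref{eq:bk} and induction, $|(z^{k+1}-z^{t(k)})_\ell|\le Z_\ell^{k+1}$ for relevant $k$. Adding the displacements between successive resets gives
\[
|z^k-z^\tau|\le Z:=\sum_{j=1}^K\sum_{\ell=1}^dZ_\ell^j\qquad\text{for relevant }k .
\]
The $b_k$ are deterministic, the function $x\mapsto x^s$ is subadditive, and $\EE|\mathsf a|^s<1$. Hence, by \eqref{eq:small},
\[
\EE_\eta Z^s\le C\sum_{k=1}^{K-1}b_k^s\le C\big((\ve R)^2+\ve^{3-s}R^s\big)\le C\ve(\ve R)^s .
\]
By Markov's inequality we may remove the event $\{Z>\ve R\}$.

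Now $|z^k|\ge2\ve R-Z\ge\ve R$ at every relevant step. For $k<\tau$ with $k\le K$, Step 2 gives $|z^k|>R'\ge\ve R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Fix $\ve\le\bar\ve$ with $C_5\ve\le1/32$. We verify the condition $\mathcal S$ scale by scale: slow progress at the larger scales gives the swarm time to concentrate before it reaches the next one.

\textbf{Step 1: a rough bound at all times.} For $n\ge0$, apply Proposition \ref{p:scale} with parameters $(2^{-n}\ve,2^{n+1},2^n)$ in place of $(\ve,h,K)$. Denote the resulting objects by $R_n,\zeta_n,\mathcal S_n$. The condition on $H_k$ is automatic, since $H_k\le k+1$. Outside an event of probability at most $1/16$, for every $n$,
\begin{equation}\label{eq:scales}
\mathcal S_n\ \Rightarrow\ |z^k|\ge2^{-n}\ve R_n\quad\text{for }1\le k\le2^n .
\end{equation}
Put $p=1+4q$, so that $2^{-n}\ve R_n$ is a constant multiple of $2^{-pn}$. There is $c_2>0$ such that the conclusions of \eqref{eq:scales} at the scales $0,\dots,n-1$ imply $|z^k|\ge c_2k^{-p}$ for $1\le k\le2^{n-1}$.

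The numbers $T_n=\gamma^{-1}\log(1/\zeta_n)$ grow linearly, while $R_n$ decays geometrically. Choose $n_0$ so that $T_n\le2^{n-1}$ and $c_2T_n^{-p}\ge2C_*R_n$ for all $n>n_0$. These choices do not involve $\eta$. Now fix $\eta\le\zeta_{n_0}$ such that $\eta e^{-\gamma k}\le c_2k^{-p}/2$ for all $k\ge1$.

Work on the event where \eqref{eq:scales} and the bound in \eqref{eq:collapse} hold. For $n\le n_0$, the event $\mathcal S_n$ occurs because $\delta_k\le\zeta_n$ for all $k\ge1$. Let $n>n_0$ and assume $\mathcal S_0,\dots,\mathcal S_{n-1}$. For $k\ge T_n$ we have $\delta_k\le\zeta_n$. For $k<T_n$ we have $|z^k|-\delta_k\ge c_2k^{-p}/2\ge C_*R_n$. So $\mathcal S_n$ occurs. With $\PP_\eta$-probability at least $13/16$, we conclude that
\begin{equation}\label{eq:rough}
\delta_k\le e^{-\gamma k}\quad\text{and}\quad|z^k|\ge\max\{c_2k^{-p},2\delta_k\}\qquad\text{for all }k\ge1 .
\end{equation}

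\textbf{Step 2: the exponent $q$.} It suffices to treat large $h$. Indeed, the statement for one value of $h$ implies it for the smaller values after decreasing $c_0$. Let $h'=\lceil(1+9/(s\gamma))h\rceil$.

First apply Proposition \ref{p:scale} with parameters $(\ve,h'+1,h')$. On the event \eqref{eq:rough}, we have $\delta_k\le\zeta$ for $k\ge C\log h$. For smaller $k$, we have $|z^k|-\delta_k\ge c(\log h)^{-p}\ge C_*R(\ve,h'+1)$. So $\mathcal S$ occurs. Outside a further event of probability at most $1/32$,
\[
|z^k|\ge\ve R(\ve,h'+1)\qquad(1\le k\le h').
\]

Next take an integer $M$ with $M^q\ge2C_*/\ve$. Apply the proposition with parameters $(\ve,h'',K)$, where $h''=M(h'+1)$ and $K=\lfloor e^h\rfloor$. For large $h$ we have $\log(1/\zeta)\le9h/s$, so $\delta_k\le\zeta$ for $k>h'$. For $k\le h'$,
\[
|z^k|-\delta_k\ge\tfrac12\ve R(\ve,h'+1)\ge C_*R(\ve,h'').
\]
So $\mathcal S$ occurs again. With $\PP_\eta$-probability at least $3/4$, both \eqref{eq:rough} and
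\begin{equation}\label{eq:final}
|z^k|\ge\ve R(\ve,h'')\ge c_3h^{-q}\qquad(1\le k\le K,\ H_k\le h)
\end{equation}
hold. By \eqref{eq:rough}, $|x_i^k|\ge|z^k|/2$. Since $\eta$ is fixed and $\PP(\Omega_\eta)\ge c\eta^d$, the first assertion follows.

\textbf{Step 3: all times.} Let Assumption \ref{as:sharp} hold, with $s=1$ and $q=1/d$. If $H_k\le h$ for some $k>K$, then $N_h\le h$ and $H_K\le h$. Since $z_\ell^{j+1}-z_\ell^j=(a_\ell^j-1)g_\ell^j$, Proposition \ref{p:tail} gives
\[
\EE\Big[\one_{\{N_h\le h\}}\sum_{j\ge K}|z^{j+1}-z^j|\Big]\le Ch^{\beta/2}\sum_{j\ge K}\exp\big(-c(j-h)/h^\beta\big).
\]
The right side decays faster than any power of $h$. For large $h$, the random variable on the left therefore exceeds $c_3h^{-q}/2$ with $\PP_\eta$-probability at most $1/4$. Outside this event, \eqref{eq:final} extends to all $k$ with $H_k\le h$, with $c_3/2$ in place of $c_3$. This proves the second assertion.
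\end{proof}

For deterministic sizes, taking $h=H_k$ in the two bounds proves \eqref{eq:law} and completes the proof of Theorem \ref{t:upper}.

\subsection{Proof of Corollary \ref{c:budget}, Theorem \ref{t:variance} and Proposition \ref{p:elite}}

\begin{proof}[Proof of Corollary \ref{c:budget}]
Let $h=\lceil(2Q/c_0)^{1/2}\rceil$. Since $H_T^2\le Q_T$, Markov's inequality gives $\PP(H_T>h)\le c_0/2$. By Theorem \ref{t:lower}, $\cE_T\ge c_0^2h^{-2/d}$ with probability at least $c_0/2$. The second assertion follows from \eqref{eq:law}, because there $H_T=N_0$.
\end{proof}

\begin{lemma}[Population size]\label{l:size}
Let $\rho_0$ have a density and let $N_k$ follow \eqref{eq:rule}. Whichever particles are retained, there are constants $c_4>0$ and $C_6\ge1$, depending only on $d,\lambda,\sigma,\mu$, such that
\[
\PP(N_k>N_{\min})\le N_0e^{-c_4k},\quad \EE N_k\le N_{\min}+N_0e^{-c_4k},\quad
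\PP(N_k<\sqrt{N_0})\le N_0^{-1/8}e^{C_6k}.
\]
\end{lemma}

\begin{proof}
Almost surely, the denominator in \eqref{eq:rule} vanishes only if $N_k=N_{\min}=1$. The update multiplies the variance of coordinate $\ell$ by $(a_\ell^k)^2$. So the variance ratio lies between $\min_\ell(a_\ell^k)^2$ and $\max_\ell(a_\ell^k)^2$.

Let $B_k$ be the number of $j<k$ with $\|a^j\|_\infty^2\le1/2$, a binomial random variable. Then
\[
N_k\le\max\{N_{\min},N_0(1-\mu/2)^{B_k}\},\qquad \EE(1-\mu/2)^{B_k}=e^{-c_4k}.
\]
This proves the first two bounds.

Since $\max\{1,\lfloor x\rfloor\}\ge x/2$, we also have $N_{k+1}\ge N_kJ_k$ with $J_k=\frac12\min\{1,\min_\ell(a_\ell^k)^2\}$. The $J_k$ are independent and identically distributed, and $\EE J_k^{-1/4}<\infty$. Hence $\EE N_k^{-1/4}\le N_0^{-1/4}e^{C_6k}$, and Markov's inequality proves the third bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:variance}]
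Let $h$ be any integer with $h\ge N_{\min}+c_4^{-1}\log(2N_0/c_0)$. By Lemma \ref{l:size}, $\PP(N_h>h)\le c_0/2$. On the complementary event, $H_k\le h$ for all $k$. Theorem \ref{t:lower} therefore gives $\err(k)\ge c_0^3h^{-2q}/2$ for $1\le k\le e^h$, and for all $k\ge1$ under Assumption \ref{as:sharp}. Applied with $h=k+1$, the same theorem gives $\err(k)\ge c_0^3(k+1)^{-2q}$. These estimates imply both lower bounds.

For the upper bound, take
\[
h=\min\Big\{k+1,\ \max\Big\{N_{\min},\Big\lceil\frac{\log N_0}{16C_6}\Big\rceil\Big\}\Big\}\ge c\min\{k,N_{\min}+\log N_0\}.
\]
If $h\le N_{\min}$, then $H_k\ge h$ surely and Theorem \ref{t:upper} applies. Otherwise $h\le1+\frac12\log N_0\le\sqrt{N_0}$, and Lemma \ref{l:size} gives
\[
\PP(H_k<h)=\PP(N_{h-1}<h)\le N_0^{-1/16}.
\]
By Theorem \ref{t:upper} and \eqref{eq:holder}, $\err(k)\le Ch^{-2/d}+CN_0^{-\nu/16}\le Ch^{-2/d}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:elite}]
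The cost bound follows by summing the second estimate of Lemma \ref{l:size}. Since a best particle is always kept, $\underline L_k\le\underline L_0$. By \ref{A5},
\[
\EE\underline L_0\le\int_0^{\bar L}\exp(-cN_0t^{d/2})\,dt\le CN_0^{-2/d}.
\]
By Lemma \ref{l:size}, there is $k_0\le C\log(N_0+1)$ with $\PP(N_{k_0}>N_{\min})^\nu\le N_0^{-2/d}$. On $\{N_{k_0}=N_{\min}\}$ no further particle is discarded, so Proposition \ref{p:tail} applies with $h=N_{\min}$. Using $L_k\le\underline L_0+W_k$ in \eqref{eq:errL}, and \eqref{eq:holder} on the complementary event, we obtain
\[
\err(k)\le CN_0^{-2/d}+Ce^{-c(k-k_0)}\qquad(k\ge k_0).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{akimoto} Y.~Akimoto, A.~Auger, and T.~Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. In \emph{Proceedings of GECCO}, 2018.

\bibitem{BGP} G.~Borghi, S.~Grassi, and L.~Pareschi. Consensus based optimization with memory effects: random selection and applications. arXiv:2301.13242, 2023.

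\bibitem{carrillo} J.~A. Carrillo, Y.-P. Choi, C.~Totzeck, and O.~Tse. An analytical framework for consensus-based global optimization method. \emph{Math. Models Methods Appl. Sci.}, 28, 2018.

\bibitem{anisotropic} J.~A. Carrillo, S.~Jin, L.~Li, and Y.~Zhu. A consensus-based global optimization method for high dimensional machine learning problems. \emph{ESAIM Control Optim. Calc. Var.}, 27, 2021.

\bibitem{sphere} M.~Fornasier, H.~Huang, L.~Pareschi, and P.~S\"unnen. Consensus-based optimization on the sphere: convergence to global minimizers and machine learning. \emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem{gerber} N.~Gerber, F.~Hoffmann, D.~Kim, and U.~Vaes. Uniform-in-time propagation of chaos for consensus-based optimization. arXiv:2505.08669, 2025.

\bibitem{grassi} S.~Grassi and L.~Pareschi. From particle swarm optimization to consensus based optimization: stochastic modeling and mean-field limit. \emph{Math. Models Methods Appl. Sci.}, 31, 2021.

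\bibitem{ha} S.-Y. Ha, S.~Jin, and D.~Kim. Convergence and error estimates for time-discrete consensus-based optimization algorithms. \emph{Numer. Math.}, 147, 2021.

\bibitem{hirsch} J.~E. Hirsch. An index to quantify an individual's scientific research output. \emph{Proc. Natl. Acad. Sci. USA}, 102, 2005.

\bibitem{hoffmann} F.~Hoffmann, D.~Kim, and R.~Teegavarapu. From consensus-based optimization to particle swarm optimization: convergence guarantees under drift-diffusion coupling. arXiv:2609.17002, 2026.

\bibitem{huang} H.~Huang, J.~Qiu, and K.~Riedl. On the global convergence of particle swarm optimization methods. \emph{Appl. Math. Optim.}, 88, 2023.

\bibitem{pinnau} R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.}, 27, 2017.

\bibitem{riedl} K.~Riedl. Leveraging memory effects and gradient information in consensus-based optimization: on global convergence in mean-field law. arXiv:2211.12184, 2022.

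\bibitem{rudolph} G.~Rudolph. Convergence analysis of canonical genetic algorithms. \emph{IEEE Trans. Neural Netw.}, 5, 1994.

\bibitem{totzeck} C.~Totzeck and M.-T. Wolfram. Consensus-based global optimization with personal best. \emph{Math. Biosci. Eng.}, 17, 2020.

\bibitem{bergh} F.~van den Bergh and A.~P. Engelbrecht. A convergence proof for the particle swarm optimiser. \emph{Fund. Inform.}, 105, 2010.

\end{thebibliography}

\end{document}
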